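\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{The Price of Anarchy in Packet Routing Games with FIFO Is Almost Linear in the Number of Nodes,\\ Even on Linear Multigraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study pure Nash equilibria of the packet routing games of Werth et al.~\cite{Werth}. Identical packets travel from a common source to a common destination through first-in, first-out (FIFO) queues of unit capacity, and ties are broken by player priorities. Schmand et al.~\cite{Schmand} showed that on linear multigraphs the makespan of a \emph{uniformly fastest route} equilibrium is at most twice the optimum, and they asked about equilibria without this property. We show that these are almost as bad as the size of the network permits. There are linear multigraphs with $m$ layers on which an equilibrium, even a strong one, is worse than the optimum by a factor of $\Omega(m/\log^2 m)$. The price of anarchy never exceeds the number of nodes. Hence its worst-case growth with the number of nodes is determined up to a squared logarithm, both for linear multigraphs and for arbitrary networks. If ties are broken by edge priorities, we obtain the exact order on linear multigraphs: with at most $m$ layers and $n$ players, the worst-case price of anarchy is $\Theta(\min\{m/\log^2 m,\ \sqrt n/\log n\})$. On linear multigraphs, the same asymptotic bounds hold for the total completion time.
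\end{abstract}

\section{Introduction}
\subsection{Motivation}
Vehicles and data packets are indivisible, they take time to travel, and at a bottleneck they are usually served in the order of their arrival. The packet routing game of Werth et al.~\cite{Werth} is a basic model of selfish behavior with these three features. The central question about its efficiency is how much later the last packet can arrive in a Nash equilibrium than in an optimal routing. The worst ratio is the \emph{price of anarchy} (PoA), and Werth et al.\ left it open.

Schmand, Sch\"urenberg, and Strehler~\cite{Schmand} proved an upper bound of $2$ under two restrictions. The network is a \emph{linear multigraph}, that is, a chain of layers of parallel edges. The equilibrium is a \emph{uniformly fastest route} (UFR) equilibrium, in which each player is as early as possible at every node of her route and not only at the destination. They name the PoA of unrestricted equilibria as an open direction.

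The second restriction looks harmless. In the continuous version of the model every equilibrium satisfies it~\cite{KochSkutella}. In the discrete version, a player can only afford to be slow if she would lose the same time later anyway, so she appears merely to move her waiting from one place to another. We show that this freedom destroys the constant bound. It makes linear multigraphs almost as inefficient as any network with the same number of nodes.

\subsection{Informal Model Description}
There are $n$ players, each with one packet, who start at a node $s$ at time zero. Every player picks a path to the node $d$ and wants to arrive there early. An edge has a positive integral transit time and a queue at its entrance. The queue releases one packet per time step in FIFO order.

A rule is needed for packets that join a queue simultaneously. Under \emph{player priorities}, the player with the smaller index goes first. This is the rule of~\cite{Schmand}, and the one that Werth et al.\ use for the makespan. Under \emph{edge priorities}, the order is decided by the edges on which the packets came, as with right of way at a junction. We treat both rules. Section~\ref{sec:prelim} has the formal definitions.

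\subsection{Related Literature}
Atomic routing games over time go back to Hoefer et al.~\cite{Hoefer} and Werth et al.~\cite{Werth}. Harks et al.~\cite{Harks} bound the PoA when queues are served by priority instead of FIFO. Scarsini et al.~\cite{Scarsini} introduced UFR equilibria and observed that other Nash equilibria can have different costs. They study the long-run average latency under a perpetual inflow and find networks with a PoA of $|V|-1$ for that objective. Their objective charges waiting time against travel time alone, whereas the makespan also includes the time needed to send all packets.

The closest work is that of Schmand et al.~\cite{Schmand}. Besides the upper bound of $2$, they give linear multigraphs on which every UFR equilibrium is worse than the optimum by a factor approaching $e/(e-1)$. For two layers, the exact value $7/5$ is reported in~\cite{Senge}, again for UFR equilibria. We are not aware of an earlier super-constant lower bound for the makespan on linear multigraphs.

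Edge priorities are studied by Cao et al.~\cite{Cao17,Cao21} and Scheffler et al.~\cite{Scheffler}. Cao et al.\ prove that under this rule all Nash equilibria are strong and have two properties that they call hierarchical independence and hierarchical optimality. Our \emph{hierarchical equilibria} are modeled on these properties, and Proposition~\ref{prop:edge} is a version of their theorem. The price of anarchy of strong equilibria was introduced by Andelman et al.~\cite{Andelman}. That the same packets can delay another packet over and over is familiar from lower bounds in packet scheduling, see Leighton et al.~\cite{LMR}. Our task is to make such behavior an equilibrium.

For continuous Nash flows over time~\cite{KochSkutella}, the makespan PoA on linear multigraphs is exactly $e/(e-1)$~\cite{Correa,Schmand}. Chen et al.~\cite{Chen} recently extended the monotonicity property behind the upper bound to a larger class of networks. Olver et al.~\cite{Olver} show, in a related packet model, that equilibria on a fixed network converge to Nash flows over time as the packet size tends to zero. In our instances the network grows with the number of packets.

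\subsection{Our Contribution}
Our main result, Theorem~\ref{thm:lower}, is a family of games on linear multigraphs with $m$ layers and $n$ players. Each has an equilibrium whose makespan exceeds the optimum by a factor of
\[
\Omega\bigl(m/\log^2 m\bigr)=\Omega\bigl(\sqrt n/\log n\bigr).
\]
This equilibrium is strong: no coalition can deviate so that all of its members gain. The construction works under player priorities and under suitable edge priorities. A short averaging argument shows that the PoA is at most $|V|$ in every network. Thus the worst-case PoA of the game of Werth et al.\ is $|V|^{1-o(1)}$, and linear multigraphs already attain this.

Our second result, Theorem~\ref{thm:upper}, is a matching upper bound on linear multigraphs for hierarchical equilibria. In these, the players who finish by a given time can never be overtaken by the remaining players. Our bad equilibria are hierarchical, and so is every Nash equilibrium under edge priorities. For edge priorities we therefore obtain the exact order $\Theta(\min\{m/\log^2m,\sqrt n/\log n\})$. For arbitrary Nash equilibria under player priorities, a factor of $O(\log^2 m)$ remains between our bounds.

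Both proofs concern groups of players who reach the destination at the same moment. Such a group can regroup before each bottleneck and block everybody behind it, at no cost to its members. It can do so only until its own arrival time. To spread arrivals over a long period one therefore needs groups on logarithmically many time scales, which costs one logarithm. The players have to be divided among these scales, which costs the other.

Section~\ref{sec:prelim} introduces the model and hierarchical equilibria. Section~\ref{sec:upper} contains the upper bounds. Section~\ref{sec:lower} constructs the bad equilibria and derives the consequences, including those for the total completion time. Two auxiliary proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
A \emph{packet routing game} consists of a player set $N=[n]=\{1,\dots,n\}$, a directed multigraph $G=(V,E)$ with transit times $\tau\colon E\to\N_{>0}$, distinct nodes $s$ and $d$, and a tie-breaking rule. A \emph{state} $S$ assigns a simple $s$--$d$ path to every player. We call $G$ a \emph{linear multigraph} with $m$ layers if its nodes are $s=v_0,v_1,\dots,v_m=d$ and every edge leads from some $v_{j-1}$ to $v_j$. These edges form \emph{layer} $j$. We denote them by $e^j_1,e^j_2,\dots$ in order of nondecreasing transit time. Except in Proposition~\ref{prop:nodes} and Corollary~\ref{cor:main}(c), all graphs are linear multigraphs.

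\paragraph{Network Loading:}
All players are at $s$ at time $0$. A player who reaches a node immediately joins the queue of her next edge. In every time step, after all arrivals have joined, the first player of each nonempty queue leaves it. If she leaves the queue of $e$ at time $t$, she reaches the head of $e$ at time $t+\tau(e)$.

Queues are ordered by time of joining. Under \emph{player priorities}, ties are broken in favor of the smaller index. Under \emph{edge priorities}, the game specifies a strict ranking of the incoming edges of each node. Ties are broken in favor of the player whose previous edge has the smaller rank, that is, the higher priority. At $s$ they are broken by index.

Let $a^i_j(S)$ be the time at which player $i$ reaches $v_j$. Her \emph{position} at $v_j$ is the pair $(a^i_j(S),\kappa)$. Here $\kappa=i$ under player priorities or if $j=0$, and otherwise $\kappa$ is the rank of her edge in layer $j$. Positions are compared lexicographically, and distinct players have distinct positions. A player \emph{precedes} another at $v_j$ if her position is smaller. Every edge leaving $v_j$ serves its users in this order.

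Suppose that the players of a set $A$ precede all other players at $v_{j-1}$. Then their positions at $v_j$ depend only on their own positions at $v_{j-1}$ and their own edges. For an edge $e$ of layer $j$, let $\ell_e(A)$ be the last time at which a member of $A$ leaves its queue, or $-\infty$ if no member uses $e$. The \emph{offer} of $e$ behind $A$ at time $t$ is
\[
\tau(e)+\max\{t,\ \ell_e(A)+1\}.
\]
A non-member who reaches $v_{j-1}$ at time $t$ or later and uses $e$ reaches $v_j$ no earlier than this offer. If she is the first non-member at $v_{j-1}$ and gets there at time $t$, she attains it. A \emph{best edge} is an edge with the smallest offer. Under edge priorities, we also require it to have the highest priority among such edges.

\paragraph{Social Objective:}
The \emph{completion time} $C_i(S)$ of player $i$ is her arrival time at $d$. The \emph{makespan} is $C(S)=\max_iC_i(S)$, and $\OPT$ is the smallest makespan of any state.

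\paragraph{Example:}
Let layer $1$ be a single edge with transit time $1$, and let layer $2$ have four edges with transit times $1,2,3,4$. Use player priorities. Players $1,2,3,4$ reach $v_1$ at times $1,2,3,4$. If the first three take the edges with transit times $4,3,2$, they all reach $v_2$ at time $5$, and player $4$ is behind them whatever she does. So if the two layers are repeated, she waits three steps in every copy. If everybody took the shortest edges, she would wait only once. This state is not an equilibrium, since player $1$ wastes time. Section~\ref{sec:lower} makes such detours free.

\paragraph{Equilibria:}
A state is a \emph{Nash equilibrium} if no player can reduce her completion time by changing her path. It is a \emph{strong equilibrium} if no nonempty set of players can change their paths so that each of them completes strictly earlier. It is a \emph{UFR equilibrium} if no player can reach any node of her path earlier by changing her path.

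\begin{definition}
Let $S$ be a state and $A\subsetneq N$. An \emph{$A$-state} is a state in which the members of $A$ use the same paths as in $S$. The set $A$ is \emph{shielded} in $S$ if, in every $A$-state, every member precedes every non-member at every node. In this case $f_j(A)$ denotes the earliest time at which a non-member reaches $v_j$ in any $A$-state.
\end{definition}

The members of a shielded set have the same positions in all $A$-states. By the order at $s$, every shielded set has the form $[i]$, where $[0]=\emptyset$. For an integer $T\ge0$, let $A_T=\{i: C_i(S)\le T\}$.

\begin{definition}
A state $S$ is a \emph{hierarchical equilibrium} if, for every integer $T$ with $0\le T<C(S)$, the set $A_T$ is shielded and $f_m(A_T)>T$.
\end{definition}

\begin{lemma}\label{lem:hier}
\emph{(a)} Every hierarchical equilibrium is a strong equilibrium.
\emph{(b)} If every player $i$ lies outside some shielded set $A$ with $f_m(A)\ge C_i(S)$, then $S$ is a hierarchical equilibrium.
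\end{lemma}
\begin{proof}
(a) Let $i$ be a member of a deviating coalition with the smallest $C_i(S)$, and let $T=C_i(S)-1$. Nobody in $A_T$ deviates, so $i$ cannot complete by time $T$.

(b) Let $T<C(S)$, and let $i$ be the smallest index with $C_i(S)>T$. Take the corresponding shielded set $A$. It is an initial segment of $N$ that misses $i$, so $A\subseteq[i-1]\subseteq A_T$. All non-members complete at time $f_m(A)>T$ or later, so $A_T\subseteq A$.
\end{proof}

We call $S$ \emph{sorted} if at every node the players precede each other in the order of their indices. In a sorted state, player $i$ is \emph{greedy} if in every layer $j$ she uses a best edge behind $[i-1]$ at time $a^i_{j-1}(S)$. A greedy player protects everybody ahead of her, whether or not they are greedy themselves.

\begin{lemma}\label{lem:greedy}
Let $i$ be greedy in a sorted state $S$. Then $[i-1]$ is shielded and $f_m([i-1])=C_i(S)$. If $i<n$, then $[i]$ is shielded as well.
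\end{lemma}
\begin{proof}
Let $\pi_j$ be the position of $i$ at $v_j$ in $S$. We show the following for every $[i-1]$-state by induction on $j$. The members of $[i-1]$ have the same positions at $v_j$ as in $S$. All other players have positions at least $\pi_j$. If $i$ keeps her path, her position is $\pi_j$. Since $S$ is sorted, this implies the lemma.

The statement holds for $j=0$. If it holds for $j-1$, the members of $[i-1]$ precede all others at $v_{j-1}$, so their positions at $v_j$ are unchanged. Every other player reaches $v_j$ no earlier than the smallest offer, which is $a^i_j(S)$. If she arrives at that very time, she uses an edge with the smallest offer. Its rank is then at least that of the edge of $i$ in $S$, and her index is at least $i$. Under either rule her position is at least $\pi_j$. If $i$ keeps her path, she is the first non-member at $v_{j-1}$ and attains her offer.
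\end{proof}

Under player priorities, UFR equilibria are sorted \cite[proof of Lemma~1]{Schmand}, and all their players are greedy. Hence they are hierarchical. Under edge priorities, no assumption on the equilibrium is needed. This is due to Cao et al.~\cite{Cao17,Cao21} in a slightly different formulation. The appendix has a direct proof for our setting.

\begin{proposition}\label{prop:edge}
Under edge priorities, every Nash equilibrium on a linear multigraph is hierarchical.
\end{proposition}

\paragraph{Price of Anarchy:}
The PoA of a game is the largest value of $C(S)/\OPT$ over its Nash equilibria $S$. For a class of games we take the supremum. Under edge priorities, the supremum also ranges over the rankings.

\paragraph{Understanding an Optimal State:}
Let $T$ be an integer that is at least the length of a shortest $s$--$d$ path. Let $k(T)$ be the largest $k$ such that every layer has at least $k$ edges and $\sum_j\tau(e^j_k)\le T$. The next bound is a weak form of the theorem of Ford and Fulkerson~\cite{FF}; compare \cite[Proposition~1]{Schmand}. Its short proof is also in the appendix.

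\begin{lemma}\label{lem:opt}
In every state, at most $k(T)\cdot T$ players complete by time $T$.
\end{lemma}

\section{Upper Bounds on the Price of Anarchy}\label{sec:upper}
We begin with a bound that needs no assumption on the network.

\begin{proposition}\label{prop:nodes}
Under either tie-breaking rule, the PoA of a game on an arbitrary directed multigraph is at most $|V|$.
\end{proposition}
\begin{proof}
Let $S$ be a Nash equilibrium and $S^*$ an optimal state with paths $P^*_1,\dots,P^*_n$. Let $n_e$ and $n^*_e$ be the numbers of users of $e$ in $S$ and $S^*$. A player waits on an edge for at most as many steps as the edge has other users. As player $i$ may switch to any path $P^*_h$, we get $C_i(S)\le\OPT+\sum_{e\in P^*_h}n_e$. An edge releases one player per step, so $n^*_e\le\OPT$. Moreover, $\sum_en_e\le n(|V|-1)$. Averaging over $h$ gives
\[
C_i(S)\le\OPT+\frac1n\sum_{e\in E}n^*_en_e\le|V|\cdot\OPT.\qedhere
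\]
\end{proof}

For the rest of this section, fix a hierarchical equilibrium $S$ on a linear multigraph, under either rule. Write $C=C(S)$ and $f_j(T)=f_j(A_T)$. Let $b_T$ be the number of players who complete exactly at time $T$. Put $k=k(\OPT)$ and $\tau_j=\tau(e^j_k)$. By Lemma~\ref{lem:opt},
\begin{equation}\label{eq:opt}
\sum_{j=1}^m\tau_j\le\OPT\qquad\text{and}\qquad n\le k\cdot\OPT.
\end{equation}

We will trace a late arrival back through the network. Up to a total of $2\,\OPT$, the time lost in each layer will be charged to one group of players who complete simultaneously. We then choose the arrival so that most groups that can be charged are small. The first lemma shows that waiting always has witnesses.

\begin{lemma}\label{lem:witness}
Let $0\le T<C$ and $j\in[m]$.
\begin{enumerate}
\item[(a)] Every member of $A_T$ reaches $v_j$ by time $f_j(T)$.
\item[(b)] For every integer $t$ with $f_{j-1}(T)+\tau_j\le t<f_j(T)$, at least $k$ members of $A_T$ reach $v_j$ exactly at time $t$.
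\item[(c)] $C\le\OPT+n-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because $A_T$ is shielded. For the other parts, take an $A_T$-state in which the first non-member $i$ at $v_{j-1}$ gets there at time $f_{j-1}(T)$. We may change her edge in layer $j$ without affecting the earlier layers or the members of $A_T$.

(b) Send $i$ along an edge $e\in\{e^j_1,\dots,e^j_k\}$. She joins its queue by time $t-\tau(e)$. She leaves it after that time, since $t<f_j(T)$. So somebody who precedes her leaves the queue at time $t-\tau(e)$. This player belongs to $A_T$ and reaches $v_j$ along $e$ at time $t$, also in $S$. The $k$ choices of $e$ give $k$ players.

(c) Let $\Delta\le\OPT$ be the length of a shortest $s$--$d$ path, and let $\Delta\le T<C$. Then $A_T\ne\emptyset$, because $f_m(\emptyset)=\Delta$. Let $\alpha_j$ be the latest arrival time of a member of $A_T$ at $v_j$. We claim that $f_j(T)\le\alpha_j+1$, which is clear for $j=0$. Assume it for $j-1$, and send $i$ along the edge $e$ of a member who reaches $v_{j-1}$ at time $\alpha_{j-1}$. Then $\ell_e(A_T)+1\ge\alpha_{j-1}+1\ge f_{j-1}(T)$. So $i$ arrives at time $\tau(e)+\ell_e(A_T)+1\le\alpha_j+1$, which proves the claim.

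Now $T<f_m(T)\le\alpha_m+1$ shows that $b_T>0$. Thus somebody completes at each of the times $\Delta,\dots,C$.
\end{proof}

Let $M_T(g)=\max\{b_U: T-g\le U\le T\}$ be the size of the largest group that completes during the $g$ steps before $T$ or at $T$ itself.

\begin{lemma}\label{lem:chain}
For every $T$ with $0\le T<C$ there are integers $g_0>g_1>\dots>g_m=0$ with $g_0\ge T+1$, and numbers $\sigma_1,\dots,\sigma_m\ge0$ with $\sum_j\sigma_j\le2\,\OPT$, such that
\begin{equation}\label{eq:chain}
g_{j-1}-g_j\le\sigma_j+\frac{M_T(g_{j-1})}{k}\qquad\text{for all }j\in[m].
\end{equation}
\end{lemma}
\begin{proof}
We generate triples $(j,t,U)$ that satisfy
\[
0\le U\le T,\qquad f_j(U)\ge t,\qquad U\ge t-1.
\]
The first triple is $(m,T+1,T)$. As long as $j\ge1$, we continue as follows.
\begin{itemize}
\item If $f_{j-1}(U)+\tau_j\le t-1$, we make a \emph{waiting step}. By Lemma~\ref{lem:witness}(b), we can select $k$ members of $A_U$ who reach $v_j$ at time $t-1$. Let $U'\le U$ be their smallest completion time. Then $U'\ge t-1$, and $f_j(U')\ge t-1$ by Lemma~\ref{lem:witness}(a). We move to $(j,t-1,U')$.
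\item Otherwise $f_{j-1}(U)\ge t-\tau_j$, and we move to $(j-1,t-\tau_j,U)$.
\end{itemize}
The process ends, because $t$ decreases and a waiting step needs $t\ge2$. Let $(j,t_j,U_j)$ be the first triple whose first entry is $j$. Then $t_0\le f_0(U_0)=0$.

There are $t_j-t_{j-1}-\tau_j$ waiting steps in layer $j$. The players selected in different steps reach $v_j$ at different times, so they are distinct. Their completion times lie in $[U_{j-1},U_j]$. Hence
\[
t_j-t_{j-1}\le\sigma_j+\frac{b_{U_{j-1}}}{k},\qquad\text{where}\quad\sigma_j=\tau_j+\frac1k\sum_{U_{j-1}<U\le U_j}b_U .
\]
The ranges of these sums are disjoint, so \eqref{eq:opt} gives $\sum_j\sigma_j\le2\,\OPT$. Put $g_j=T+1-t_j$. Since $T-g_{j-1}=t_{j-1}-1\le U_{j-1}\le T$, we have $b_{U_{j-1}}\le M_T(g_{j-1})$.
\end{proof}

It remains to choose $T$. We do this by a counting argument in the style of the Hardy--Littlewood maximal inequality, applied to all scales at once.

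\begin{theorem}\label{thm:upper}
Let $S$ be a hierarchical equilibrium of a game with $n$ players on a linear multigraph with $m$ layers, under either tie-breaking rule. If $Q=C(S)/\OPT\ge256$, then
\[
m\ge\frac{Q\log_2^2(Q/32)}{512}\qquad\text{and}\qquad n\ge(Q-1)\,m .
\]
Consequently, $Q=O\bigl(\min\{m/\log^2m,\ \sqrt n/\log n\}\bigr)$ for $m,n\ge2$.
\end{theorem}
\begin{proof}
The second inequality follows from Lemma~\ref{lem:witness}(c) and $\OPT\ge m$. The last statement follows from the two inequalities. We prove the first one.

Call the numbers $16\,\OPT,\ 32\,\OPT,\ 64\,\OPT,\dots$ \emph{scales}. Exactly $K=\lceil\log_2(Q/32)\rceil$ of them are smaller than $C/2$. For $\lambda>0$, a scale $\gamma$ is \emph{$\lambda$-heavy} for $T$ if $M_T(\gamma)>\lambda\gamma$. In that case there is a $U$ with $\gamma<b_U/\lambda$ and $U\le T\le U+\gamma$. A fixed $U$ accounts for at most
\[
\sum_{\text{scales }\gamma<b_U/\lambda}(\gamma+1)\le\frac{4b_U}{\lambda}
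\]
pairs $(T,\gamma)$. So there are at most $4n/\lambda$ heavy pairs in total.

Choose $T$ uniformly among the integers with $C/2\le T+1\le C$. There are at least $C/2$ of these. By \eqref{eq:opt}, the expected number of $\lambda$-heavy scales is at most $8n/(\lambda C)\le8k/(\lambda Q)$. Set
\[
\lambda_1=\frac{32k}{Q}\qquad\text{and}\qquad\lambda_2=\frac{32k}{QK}.
\]
By Markov's inequality, a $\lambda_1$-heavy scale exists with probability at most $1/4$. Likewise, there are $K/2$ or more $\lambda_2$-heavy scales with probability at most $1/2$. Fix a $T$ for which neither happens, and apply Lemma~\ref{lem:chain}. For every $g\ge16\,\OPT$ there is a scale in $[g,2g)$, so
\begin{equation}\label{eq:nojump}
\frac{M_T(g)}{k}\le\frac{64g}{Q}\le\frac g4 .
\end{equation}

Let $\gamma<C/2$ be a scale that is not $\lambda_2$-heavy. Let $p$ be the first index with $g_p\le\gamma$, and let $q\ge p$ be the first index with $g_q\le\gamma/2$. We have $p\ge1$ because $g_0\ge C/2$. By \eqref{eq:chain} and \eqref{eq:nojump},
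\[
g_p\ge\tfrac34g_{p-1}-\sigma_p\ge\tfrac34\gamma-\sigma_p .
\]
For $p<j\le q$ we have $g_{j-1}\le\gamma$, and hence $g_{j-1}-g_j\le\sigma_j+32\gamma/(QK)$. Summing up and using $\sum_j\sigma_j\le2\,\OPT\le\gamma/8$ yields
\[
\frac\gamma2\ge g_q\ge\frac{3\gamma}4-\frac\gamma8-(q-p)\frac{32\gamma}{QK}.
\]
Thus $q-p\ge QK/256$. So at least $QK/256$ of the numbers $g_0,\dots,g_{m-1}$ lie in $(\gamma/2,\gamma]$. These intervals are disjoint for different scales, and more than $K/2$ scales qualify. Therefore $m\ge QK^2/512$.
\end{proof}

\section{Lower Bound on the Price of Anarchy}\label{sec:lower}
\subsection{Constructing Bad Instances}
The players form alternating groups, which we call \emph{escorts} and \emph{teams}. Escort players are greedy. By Lemma~\ref{lem:greedy}, they cannot gain by deviating and no later player can overtake them. Team players take detours.

The network has three parts. In Part~I the teams regroup as in the example of Section~\ref{sec:prelim} and push each other far back. Each team then trails its escort, so its members could still profit from skipping the detours. Parts~II and~III remove this profit, and they cost the optimum little. In Part~II the last players of each team push the next escort back until almost all of the next team has caught up with it. In Part~III the pushers themselves catch up.

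\paragraph{Players:}
Fix an even integer $L\ge4$ and put
\[
D=L^22^L,\qquad k=2^{L+3},\qquad R=2^L-1 .
\]
Note that $k\le D$. The players are divided into \emph{rows} of $k$ consecutive players, numbered $u=1,2,\dots$. Consecutive rows form the groups
\[
Z_0,\ W_0,\ Z_1,\ W_1,\ \dots,\ Z_R,\ W_R
\]
in this order. Each escort $Z_r$ has $L^2/2$ rows, that is, $4D$ players. The team $W_0$ has one row. For $r\ge1$, the team $W_r$ has $\omega_r=L\,2^{\nu(r)}$ rows, where $2^{\nu(r)}$ is the largest power of two that divides $r$. The last row of a team is its \emph{tail}. Since $\sum_{r=1}^R2^{\nu(r)}=L2^{L-1}$, there are $D/2+1+D/2=D+1$ rows, and $n=k(D+1)$.

\paragraph{Network:}
We use three kinds of layers.
\begin{itemize}
\item A \emph{narrow layer} has $k$ edges with transit time $1$.
\item A \emph{wide layer} has $n$ edges of each transit time $1,2,\dots,RD+1$.
\item A \emph{$w$-sieve} has $w$ \emph{short} edges with transit time $1$ and $n$ \emph{long} edges with transit time $2$.
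\end{itemize}
Part~I consists of $D$ \emph{rounds}, each a narrow layer followed by a wide layer, and then one more narrow layer. Part~II consists of $2D$ rounds, each a $k$-sieve followed by a wide layer. Part~III consists of $4D$ copies of the $1$-sieve. In total there are $m=10D+1$ layers.

Rank the edges of each layer so that longer edges have higher priority, ordering edges of equal length arbitrarily. This defines the edge priorities. Under player priorities, the ranking only serves to describe the state.

\paragraph{The State $S$:}
The \emph{delay} of a player at $v_j$ is her arrival time there minus $j$. In each layer the players choose their edges in the order of their indices.
\begin{itemize}
\item In a narrow layer, the $h$-th player of every row takes the edge of rank $h$.
\item In a wide layer, each player is prescribed an increase $\delta\ge0$ of her delay. She takes the edge of highest priority with transit time $\delta+1$ that no earlier player with the same delay has taken.
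\item In a $w$-sieve, among the players with the same delay the first $w$ take the short edges and the others take long edges. Each takes the edge of highest priority and of her length that no earlier player with the same delay has taken.
\end{itemize}
It remains to prescribe the increases. Escort players always have $\delta=0$. We will see that throughout Parts~I and~II the players of a row have a common delay. Suppose that the rows enter a wide layer of Part~I with delays $y(u)$, and let $\bar y_r$ be the delay of the tail of $W_r$. Then each row $u$ of $W_r$ raises its delay to
\begin{equation}\label{eq:regroup}
\max\bigl\{y(u),\ \min\{\bar y_r+1,\ rD\}\bigr\}.
\end{equation}
So the team regroups just behind its tail, but not beyond the delay $rD$. In the wide layers of Part~II, the tails have $\delta=1$ and all other rows have $\delta=0$.

We first analyze a single layer. Terms that refer to a nonexistent row or player are omitted from maxima.

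\begin{lemma}\label{lem:layer}
Under either rule, suppose that the players precede each other in index order at $v_{j-1}$, with delays $x_1\le\dots\le x_n$. If layer $j$ is narrow, suppose also that each row $u$ has a common delay $x(u)$.
\begin{enumerate}
\item[(a)] In a narrow layer, row $u$ gets the common delay
\[
y(u)=\max\{x(u),\ y(u-1)+1\}.
\]
\item[(b)] Nobody waits in a wide layer or in a sieve. A $w$-sieve changes $x_i$ to $\max\{x_i,\ x_{i-w}+1\}$.
\item[(c)] If the delays at $v_j$ are nondecreasing in the index, the players precede each other in index order at $v_j$. This is always the case for narrow layers and sieves.
\item[(d)] Each player $i$ uses a best edge behind $[i-1]$, unless the layer is wide and her increase is positive.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Every edge serves one player of each row, in the order of the rows.

(b) No two players enter the same edge at the same time. In a $w$-sieve, player $i$ takes a long edge exactly if $x_{i-w}=x_i$.

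(c) The formulas in (a) and (b) preserve monotonicity. The claim is now clear for player priorities. For edge priorities, let $h<i$ reach $v_j$ simultaneously. If the layer is narrow, they belong to the same row, so the edge of $h$ has higher priority. Otherwise neither waits and $h$ entered no later than $i$. So her edge is longer, or it is equally long and both entered with the same delay. In both cases it has higher priority.

(d) Consider the $h$-th player of row $u$ in a narrow layer. The edges of rank less than $h$ offer her the delay $y(u)+1$, and the others offer $y(u)$. So the edge of rank $h$ is best.

In the other layers, let $i$ enter at time $t$. No member of $[i-1]$ leaves a queue after time $t$. Hence an edge $e$ offers $t+\tau(e)+1$ if a member of $[i-1]$ enters it at time $t$, and $t+\tau(e)$ otherwise. If an edge with transit time $1$ is still free, $i$ takes the one of highest priority. Otherwise the layer is a sieve and the smallest offer is $t+2$. Then she takes the first free long edge, which also has priority over all short edges.
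\end{proof}

The next three lemmas follow the delays through the three parts. They also verify, layer by layer, that the delays remain nondecreasing, so Lemma~\ref{lem:layer} applies throughout.

\begin{lemma}\label{lem:partI}
In Part~I the delays are nondecreasing in the index at every node. At the end of Part~I, the row delays $y(u)$ are strictly increasing, and
\begin{enumerate}
\item[(a)] $y(u)=u-1$ for the rows of $Z_0\cup W_0$,
\item[(b)] $y(u)\le(r+1)D$ for the rows of $Z_r\cup W_r$,
\item[(c)] $y(u)\ge rD$ for the rows of $W_r$.
\end{enumerate}
\end{lemma}
\begin{proof}
After a narrow layer the row delays are strictly increasing. Rule \eqref{eq:regroup} keeps the rows of $W_r$ in order. It raises them to at most $\bar y_r+1$, which is at most the delay of the next row. So monotonicity is preserved.

At all nodes of Part~I, a row $u$ of $Z_r\cup W_r$ has delay at most $rD+u-1$. Indeed, this holds at $s$, and it is preserved by Lemma~\ref{lem:layer}(a) and by \eqref{eq:regroup}. As $u\le D+1$, we get (b). The case $r=0$ and strict monotonicity give (a).

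For (c), let $p_r(t)$ be the delay of the first row of $W_r$ after $t$ rounds. It is nondecreasing in $t$ and in $r$. For $r\ge1$, after the next narrow layer we have $\bar y_r+1\ge p_r(t)+\omega_r$. Hence
\begin{equation}\label{eq:advance}
p_r(t+1)\ge\min\{p_r(t)+\omega_r,\ rD\}.
\end{equation}
Put $\theta=D/L$. We show by downward induction on $\nu(r)\le L-1$ that
\[
p_r\bigl((L-\nu(r))\theta\bigr)\ge rD\qquad\text{for all }r\in[R].
\]
The number $r'=r-2^{\nu(r)}$ is zero or satisfies $\nu(r')>\nu(r)$. In both cases, after $t=(L-\nu(r)-1)\theta$ rounds we have $p_r(t)\ge p_{r'}(t)\ge r'D$. Since $\theta\omega_r=2^{\nu(r)}D=(r-r')D$, applying \eqref{eq:advance} for $\theta$ more rounds completes the induction. Part~I has $L\theta=D$ rounds, so (c) follows.
\end{proof}

Let $h_r$ be the delay of the tail of $W_r$ at the end of Part~I, so that $rD\le h_r\le(r+1)D$. Define
\[
z_0=0\qquad\text{and}\qquad z_r=h_{r-1}+2D\ge(r+1)D\quad\text{for }r\ge1 .
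\]

\begin{lemma}\label{lem:partII}
In Part~II the delays are nondecreasing in the index at every node. At the end of Part~II,
\begin{enumerate}
\item[(a)] row $u$ of $Z_0$ has delay $u-1$,
\item[(b)] for $r\ge1$, all rows of $Z_r\cup W_r$ other than the tail have delay $z_r$,
\item[(c)] for $r\ge0$, the tail of $W_r$ has delay at most $z_r+3D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y(u)$ be as in Lemma~\ref{lem:partI}. We claim that after $t$ rounds of Part~II the delay of row $u$ is
\[
x(u)=\begin{cases}
y(u)&\text{if $u$ is a row of }Z_0,\\
h_r+t&\text{if $u$ is the tail of }W_r,\\
\max\{y(u),\ h_{r-1}+t\}&\text{if $u$ is another row of $Z_r\cup W_r$, $r\ge1$.}
\end{cases}
\]
These values are nondecreasing in $u$, and they are correct for $t=0$. By Lemma~\ref{lem:layer}(b), the next $k$-sieve changes $x(u)$ to $\max\{x(u),x(u-1)+1\}$. In the first two cases $x(u-1)<x(u)$ or $u=1$, so the sieve changes nothing. The wide layer then adds $1$ to the tails. In the third case $x(u-1)=\max\{y(u-1),h_{r-1}+t\}$, also when $u-1$ is the tail of $W_{r-1}$. As $y(u-1)<y(u)$, the new delay is $\max\{y(u),h_{r-1}+t+1\}$. This proves the claim.

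Now let $t=2D$. Part (a) is immediate. Part (b) holds because $z_r\ge(r+1)D\ge y(u)$. Part (c) follows from $h_r+2D\le(r+3)D$ and $z_r\ge rD$.
\end{proof}

\begin{lemma}\label{lem:partIII}
For $0\le r\le R$, the last player of $Z_r$ has delay at least $z_r+4D-1$ at $v_{m-1}$, and all players of $W_r$ have delay at most $z_r+4D$ at $d$.
\end{lemma}
\begin{proof}
Let $x_1\le\dots\le x_n$ be the delays at the start of Part~III. By Lemma~\ref{lem:layer}(b) and induction on $t$, the delay of player $i$ after $t$ of its layers is
\begin{equation}\label{eq:maxplus}
\max_{0\le q\le t}\,(x_{i-q}+q).
\end{equation}
Let $i$ be the last player of $Z_r$ and $q=t=4D-1$. Then $i-q$ is the first player of $Z_r$, and $x_{i-q}=z_r$. This gives the first statement.

For the second, it suffices to bound \eqref{eq:maxplus} for the last player $i$ of $W_r$ and $t=4D$. If $q<k$, then Lemma~\ref{lem:partII}(c) gives $x_{i-q}+q\le z_r+3D+k\le z_r+4D$. If $q\ge k$, then player $i-q$ is ahead of the tail of $W_r$. For $r\ge1$ this implies $x_{i-q}\le z_r$. For $r=0$ we have $i=4D+k$, and Lemma~\ref{lem:partII}(a) gives
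\[
x_{i-q}=\Bigl\lfloor\frac{4D+k-q-1}{k}\Bigr\rfloor=\Bigl\lceil\frac{4D-q}{k}\Bigr\rceil\le4D-q .
\]
In all cases $x_{i-q}+q\le z_r+4D$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every even $L\ge4$ there is a game on a linear multigraph with $m=10L^22^L+1$ layers and $n=2^{L+3}(L^22^L+1)$ players that has a state $S$ with
\[
C(S)\ge2^{L-4}\cdot\OPT .
\]
Both under player priorities and under suitable edge priorities, $S$ is a hierarchical equilibrium, and hence a strong equilibrium.
\end{theorem}
\begin{proof}
Take the game and the state defined above. By Lemmas~\ref{lem:layer}--\ref{lem:partII}, the state is sorted under both rules and all escort players are greedy. We verify the condition of Lemma~\ref{lem:hier}(b). For an escort player $i$, the set $[i-1]$ does this by Lemma~\ref{lem:greedy}.

For the players of a team $W_r$, let $i$ be the last player of $Z_r$ and $A=[i]$. This set is shielded by Lemma~\ref{lem:greedy}. Put $t=a^i_{m-1}(S)$. In an $A$-state, no non-member reaches $v_{m-1}$ before time $t$. The last layer is a $1$-sieve. At time $t$ its short edge is taken by the first player who reaches $v_{m-1}$ at that time, and she belongs to $A$. So all offers behind $A$ at time $t$ are at least $t+2$. Lemma~\ref{lem:partIII} now gives
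\[
f_m(A)\ge t+2\ge(m-1)+(z_r+4D-1)+2=m+z_r+4D\ge C_h(S)
\]
for all $h\in W_r$. Hence $S$ is hierarchical.

The team $W_R$ has delay at least $RD$, so $C(S)\ge m+RD\ge2^LD$. For the optimum, choose $k$ edge-disjoint paths that use edges with transit time $1$ in Parts~I and~II and long edges in Part~III. Each has length $m+4D$. Send $D+1$ players along each path. They wait only on the first edge, for at most $D$ steps. Therefore $\OPT\le m+5D\le16D$.
\end{proof}

Under player priorities, every UFR equilibrium of this same game is within a factor of $2$ of the optimum \cite[Theorem~1]{Schmand}.

\subsection{Implications for Tie-Breaking Rules and Objectives}
We now combine the bounds. Throughout, $m,n\ge2$.

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(a)] Under edge priorities, the PoA of the games on linear multigraphs with at most $m$ layers and at most $n$ players is
\[
\Theta\bigl(\min\{m/\log^2m,\ \sqrt n/\log n\}\bigr).
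\]
The same holds under player priorities if only hierarchical equilibria are considered.
\item[(b)] Under player priorities, the PoA of the games on linear multigraphs with at most $m$ layers is $\Omega(m/\log^2m)$ and at most $m+1$.
\item[(c)] Under either rule, the PoA of the games on arbitrary directed multigraphs with at most $m$ nodes is $\Omega(m/\log^2m)$ and at most $m$.
\end{enumerate}
All three statements remain true if only strong equilibria are considered.
\end{corollary}
\begin{proof}
The upper bounds follow from Propositions~\ref{prop:edge} and~\ref{prop:nodes} and Theorem~\ref{thm:upper}. For the lower bounds, take the largest even $L\ge4$ for which the game of Theorem~\ref{thm:lower} meets the size constraints. If there is none, the claimed bound is $O(1)$ and a game with one edge and one player suffices. Otherwise, raising $L$ by $2$ increases the numbers of layers and players by bounded factors. So $L^22^L=\Omega(m)$, or, in (a), possibly $L^24^L=\Omega(n)$ instead. Thus $2^L=\Omega(m/\log^2m)$ or $2^L=\Omega(\sqrt n/\log n)$, respectively.
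\end{proof}

Schmand et al.\ also ask about other social objectives. For the most common one, the answer is the same.

\begin{corollary}
Up to constant factors, parts (a) and (b) of Corollary~\ref{cor:main} also hold when the social cost is the total completion time $\sum_iC_i(S)$.
\end{corollary}
\begin{proof}
In the state of Theorem~\ref{thm:lower}, the escorts $Z_r$ with $r\ge2^{L-1}$ contain $kD/4\ge n/5$ players. Each of them has delay at least $z_r\ge2^{L-1}D$. So the total completion time is at least $2^LDn/10$, while the optimal one is at most $16Dn$.

For the upper bounds, take a state of minimum total completion time, and let $T$ be its $\lceil n/2\rceil$-th smallest completion time. Its cost is at least $nT/2$. Lemma~\ref{lem:opt} gives $n\le2k(T)T$. There are $k(T)$ edge-disjoint paths of length at most $T$, and spreading the players evenly over them shows that $\OPT\le T+n/k(T)\le3T$. Hence the minimum total completion time is at least $n\cdot\OPT/6$. As $\sum_iC_i(S)\le nC(S)$, the ratio of any state for the total completion time is at most six times its ratio for the makespan.
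\end{proof}

\section{Conclusion}
The efficiency of selfish FIFO routing on linear multigraphs depends on how players choose among routes that reach the destination equally fast. Under player priorities, they lose at most a factor of $2$ if they also hurry to the intermediate nodes. If they do not, the loss can be almost linear in the number of nodes, and allowing coalitions to deviate does not prevent this. Under edge priorities, we determined its exact order on linear multigraphs.

Under player priorities, we leave open the factor of $\log^2m$ between the two bounds, as well as the dependence on the number of players for equilibria that are not hierarchical. By Theorem~\ref{thm:upper}, a better lower bound on linear multigraphs would need such equilibria. It would also be interesting to know whether random tie-breaking, under which an earlier arrival can improve a player's chances in a later queue, restores a constant bound.

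\appendix
\section{Appendix}
\subsection{Omitted Proofs of Section~\ref{sec:prelim}}

\begin{proof}[Proof of Proposition~\ref{prop:edge}]
Let $S$ be a Nash equilibrium, let $T<C(S)$, and let $i$ be the smallest index with $C_i(S)>T$. We construct sets $[i-1]=H_0\supseteq H_1\supseteq\dots\supseteq H_m$, positions $\pi_0,\dots,\pi_m$, and a path $(e_1,\dots,e_m)$. They will satisfy the following for each $j$ and every $[i-1]$-state.
\begin{quote}
The members of $H_j$ have the same positions at $v_j$ as in $S$, and these are smaller than $\pi_j$. All other players have positions at least $\pi_j$. If $i$ uses $e_1,\dots,e_j$, her position is $\pi_j$.
\end{quote}
Start with $\pi_0=(0,i)$. Given $H_{j-1}$ and $\pi_{j-1}$, let $e_j$ be the best edge behind $H_{j-1}$ at the time given by $\pi_{j-1}$. Let $\pi_j$ consist of its offer and its rank.

The members of $H_{j-1}$ precede all others at $v_{j-1}$, so their positions at $v_j$ are the same in all $[i-1]$-states. Let $H_j$ consist of those whose position is smaller than $\pi_j$. By the choice of $e_j$, every player outside $H_{j-1}$ has position at least $\pi_j$. This step uses edge priorities, under which a position at $v_j$ does not depend on who occupies it. If $i$ uses $e_1,\dots,e_j$, she is the first player outside $H_{j-1}$ at $v_{j-1}$ and attains $\pi_j$. This completes the construction.

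Since $i$ cannot gain by switching to $(e_1,\dots,e_m)$, the time of $\pi_m$ is at least $C_i(S)>T$. So every player outside $H_m$ completes after $T$ in every $[i-1]$-state, including $S$. It follows that $A_T\subseteq H_m\subseteq H_0\subseteq A_T$. Hence all sets $H_j$ equal $A_T$. The displayed property now says that $A_T$ is shielded and $f_m(A_T)>T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Put $k=k(T)$. If some layer has exactly $k$ edges, then each of them delivers at most one player at each of the times $1,\dots,T$, and we are done. Otherwise let $t_j=\sum_{l\le j}\tau(e^l_{k+1})$, so that $t_0=0$ and $t_m>T$.

For a player $i$ who completes by time $T$, let $j$ be the smallest index with $a^i_j<t_j$. Then $j\ge1$ and $a^i_{j-1}\ge t_{j-1}$. So she spends less than $\tau(e^j_{k+1})$ time in layer $j$ and uses an edge $e^j_h$ with $h\le k$. Moreover, $t_{j-1}<a^i_j<t_j$, so the time $a^i_j$ determines $j$. The pair $(a^i_j,h)\in[T]\times[k]$ therefore determines the player.
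\end{proof}

\end{document}
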